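\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\small{\bf Proof.}}{\hfill$\Box$\normalsize\bigskip}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\XX}{{\mathbb X}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\tnorm}[1]{|||#1|||}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{x^{\sharp}}

\title{Semidefinite Norms for the Super-Resolution\\
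of Clustered Signed Spikes and for Low Rank Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm is known to agree with a convex function on the
Euclidean sphere. We replace the sphere by a cylinder whose equation involves
only the observed data, so that hidden convexity becomes an exact convex
program. This is done by means of explicit semidefinite representable norms,
adapted to the measurements, that we call domination norms.

Our main result concerns super-resolution. A discrete complex measure on the
$D$-dimensional torus is observed, with arbitrary noise, up to an even cutoff
frequency $f\geq 40r/\eps$, where $0<\eps\leq1$. Its support is a union of $r$
sets, each with separation at least $(1+\eps)\kappa_D r/f$, where $\kappa_1=1$
and $\kappa_D=6\sqrt D$ otherwise. Thus $r$ spikes of any signs may be
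arbitrarily close, and there is no grid. We prove that minimizing one norm,
which depends on $r$ but not on the noise level, recovers the Fourier
coefficients up to frequency $p$ with noise amplification at most
$C(\eps,D)^r(p/f)^{2r-1}$. No method does better, up to the value of~$C$.
In dimension one the separation threshold $r/f$ is optimal too.

Without noise, domination norms also recover every sum of $k$ bounded
exponentials from $2k$ consecutive samples, and every $d\times d$ matrix of
rank at most $k\leq d/2$ from $4k(d-k)$ explicit linear measurements.
Over the complex numbers, both counts are the least possible.
\end{abstract}

\section{Introduction}

The \emph{$\ell_0$ pseudonorm} of a vector is the size of its support. Its
analogues are the number of spikes (atoms) of a measure and the rank of a
matrix. Chancelier and De Lara \cite{CDL} showed that $\ell_0$ agrees with a
convex function on the Euclidean sphere, where its level sets are the traces of
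the $k$-support balls. One would like to use this hidden convexity to find
sparse solutions by convex optimization (see also \cite{CDDP}). The obstacle is
that the solutions of a linear system do not lie on a sphere, and indeed the
$k$-support norm does not recover all $k$-sparse vectors \cite[\S2.5]{TGV}.

In this paper, we build convex balls that touch a \emph{cylinder} along the
sparse objects, the cylinder containing the whole affine space of solutions.
We apply them to problems where the usual convex relaxations fall short.

The main one is super-resolution: extend the Fourier coefficients of a discrete
measure from frequency $f$ to frequency $p>f$. When spikes come in clusters of
size~$r$ on a grid, Donoho \cite{Donoho} placed the best possible noise
amplification between the orders $(p/f)^{2r-1}$ and $(p/f)^{2r+1}$. Demanet and
Nguyen \cite{DN} showed that $2r-1$ is the right exponent for $r$ spikes in all.
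These bounds come with no efficient algorithm. Total variation minimization is
stable for $r=1$ \cite{CFG}, but it fails on two close spikes of opposite signs,
even without noise \cite{DP}. For \emph{positive} spikes, convex programming
achieves the exponent $2r$, in $\ell_1$ norm \cite{MC,Morgenshtern}. Subspace
methods accept signs; their guarantees for clusters require the noise to be
below a threshold that depends on the smallest gap and amplitude
\cite{LLF,BGY}. Convex programs without separation have been obtained with
weights adapted to the signal \cite{Yang}, under other sampling assumptions
\cite{Xu}, or for denoising by a filter fitted to the data \cite{OHJN}.

Theorem~\ref{th:main} shows that one norm attains the optimal exponent $2r-1$,
for complex amplitudes, off the grid, in any dimension and at every noise level.
As in \cite{MC}, the support is assumed to be a union of $r$ separated sets, with
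$r$ known. We also assume that $f/r$ exceeds a constant. In dimension one, the
separation that we require is the information-theoretic one up to a factor
$1+\eps$. We know of no earlier convex program with such a guarantee for signed
spikes and $r\geq2$.

We then give two noiseless results. Theorem~\ref{th:prony} turns Prony's
reconstruction from $2k$ samples into a norm minimization.
Theorem~\ref{th:rank} recovers all $d\times d$ matrices of rank at most
$k\leq d/2$ from $4k(d-k)$ explicit measurements. Measurements of this kind,
with algebraic decoders, are found in \cite{Roth,FS}. For comparison, the
standard bound for the nuclear norm is about $3k(2d-k)$ Gaussian measurements
for one given matrix \cite{CRPW}, and nearly minimal convex recovery was known
for positive semidefinite matrices \cite{Kech}.

Several ingredients are borrowed. Locating a support through the kernel of a
matrix formed with the data is Prony's idea, and the principle of
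error-correcting pairs \cite{Pellikaan} and of Gabidulin decoding
\cite{Gabidulin}. The least trace of a common upper bound of several matrices
appears in quantum detection \cite{YKL} and in noncommutative maximal
inequalities \cite{DJ}. Multiplying polynomials attached to the $r$ separated
sets is an idea of \cite{MC}.

In Sect.~\ref{sec:norms}, we define domination norms and establish their
exactness and stability properties. Sect.~\ref{sec:super} is devoted to
super-resolution, and Sect.~\ref{sec:exact} to the two noiseless results.
Appendix~\ref{sec:appendix} contains interpolation and division lemmas for
trigonometric polynomials, and a lemma on the diagonals of low rank matrices.

\section{Domination norms}
\label{sec:norms}

We recall in~\S\ref{sec:background} how level sets of $\ell_0$ arise as contact
sets. We define domination norms in~\S\ref{sec:definition}, and we study
perturbations of the data in~\S\ref{sec:perturbation}.

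\subsection{Background on level sets as contact sets}
\label{sec:background}

The field $\KK$ is $\RR$ or $\CC$. We write $\norm{\cdot}$ for the Euclidean
norm, $\fro{\cdot}$ for the Frobenius norm, $M^*$ for the adjoint of a matrix,
and $\succeq$ for the positive semidefinite order on Hermitian matrices.

The $k$-support norm $\norm{\cdot}^{\mathrm{sn}}_{(k)}$ on $\RR^d$ is at least
the Euclidean norm, and it follows from \cite{CDL} that
\begin{equation}
\ell_0(x)\leq k \iff \norm{x}^{\mathrm{sn}}_{(k)}=\norm{x} \; .
\label{eq:CDL}
\end{equation}
So the level set is the set of contact between a norm and a minorant. If the
minorant were constant on the solutions of a linear system, the sparse solutions
would minimize the norm. We now construct norms for which this happens.

\subsection{Definition and contact set}
\label{sec:definition}

\begin{definition}
Let $\XX$ be a finite dimensional vector space over $\KK$. Let $Y$ and $Z_a$,
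for $a$ in a finite set, be linear mappings from $\XX$ to spaces of matrices
that all have the same number of columns. The \emph{domination seminorm} is
defined by
\begin{equation}
\tnorm{x}^2=\min\big\{ \tr S \;\big|\;
S\succeq Y(x)^*Y(x) \text{ and } S\succeq Z_a(x)^*Z_a(x) \text{ for all } a
\big\} \; .
\label{eq:norm}
\end{equation}
Its \emph{contact set} is $\{x\in\XX \mid \tnorm{x}=\fro{Y(x)}\}$.
\end{definition}

\begin{proposition}
\label{pr:contact}
\begin{enumerate}
\item The function $\tnorm{\cdot}$ is a seminorm, whose square is the value of a
semidefinite program with constraints affine in $(x,S)$. It is a norm if
$x\mapsto(Z_a(x))_a$ is injective.
\item We have $\tnorm{x}\geq\fro{Y(x)}$ for all $x\in\XX$, and
\begin{equation}
\tnorm{x}=\fro{Y(x)} \iff
\norm{Z_a(x)q}\leq\norm{Y(x)q} \text{ for all $a$ and all vectors $q$} \; .
\label{eq:contact}
\end{equation}
\item Let $A$ be a linear mapping on $\XX$ such that $Y(x)$ depends only on
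$Ax$. If $x$ is in the contact set, the minimizers of $\tnorm{\cdot}$ on
$\{x' \mid Ax'=Ax\}$ are exactly the points of the contact set in this affine
space.
\end{enumerate}
\end{proposition}

\begin{proof}
The feasible set in \eqref{eq:norm} is nonempty, closed and made of positive
semidefinite matrices, so the minimum is attained. By Schur complements,
\[
S\succeq M^*M \iff \begin{pmatrix} S & M^*\\ M & I\end{pmatrix}\succeq0 \; .
\]
Hence $\{x \mid \tnorm{x}\leq1\}$ is the projection of a convex set defined by
linear matrix inequalities. Since $\tnorm{\lambda x}=|\lambda|\,\tnorm{x}$, we
have a seminorm. If $\tnorm{x}=0$, then $S=0$ and all the $Z_a(x)$ vanish.

Any feasible $S$ has $\tr S\geq\fro{Y(x)}^2$, with equality only for
$S=Y(x)^*Y(x)$. This matrix is feasible exactly when the right-hand side of
\eqref{eq:contact} holds.

Finally, $Ax'=Ax$ gives $\tnorm{x'}\geq\fro{Y(x')}=\fro{Y(x)}=\tnorm{x}$, with
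equality if and only if $x'$ is in the contact set.
\end{proof}

\subsection{Perturbation of the data}
\label{sec:perturbation}

When the domination in \eqref{eq:contact} holds with a margin, minimizers are
stable. The bound below involves neither the size of $x$ nor the singular values
of $Y(x)$. This is why we will need no lower bound on gaps or amplitudes.

\begin{proposition}
\label{pr:stable}
Let $x\in\XX$ be such that
\begin{equation}
\norm{Z_a(x)q}\leq\tfrac12\norm{Y(x)q} \text{ for all $a$ and $q$} \; ,
\label{eq:margin}
\end{equation}
and let $\Pi$ be the orthogonal projector onto $\ker Y(x)$. Let $v,\opt\in\XX$
satisfy $Y(\opt)=Y(x+v)$ and $\tnorm{\opt}\leq\tnorm{x+v}$. Then
\begin{equation}
\fro{Z_a(\opt-x)\Pi}\leq2\,\tnorm{v} \text{ for all } a \; .
\label{eq:stable}
\end{equation}
\end{proposition}

\begin{proof}
Let $G$ be an optimal matrix in \eqref{eq:norm} for $v$. For all $a$ and $q$,
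\begin{align*}
\norm{Z_a(x+v)q}^2
&\leq 2\norm{Z_a(x)q}^2+2\norm{Z_a(v)q}^2\\
&\leq \tfrac12\norm{Y(x)q}^2+2q^*Gq \tag{by \eqref{eq:margin}}\\
&\leq \norm{Y(x+v)q}^2+\norm{Y(v)q}^2+2q^*Gq\\
&\leq \norm{Y(x+v)q}^2+3q^*Gq \; .
\end{align*}
So $Y(x+v)^*Y(x+v)+3G$ is feasible for $x+v$, and we get
$\tnorm{\opt}^2\leq\fro{Y(\opt)}^2+3\tr G$. An optimal matrix for $\opt$ is
therefore of the form $S=Y(\opt)^*Y(\opt)+B$, with $B\succeq0$ and
$\tr B\leq3\tr G$.

We have $Y(\opt)\Pi=Y(v)\Pi$, and $Z_a(x)\Pi=0$ by \eqref{eq:margin}. Hence
\[
\fro{Z_a(\opt-x)\Pi}^2=\fro{Z_a(\opt)\Pi}^2\leq\tr(\Pi S\Pi)
\leq\fro{Y(v)\Pi}^2+\tr B\leq4\tr G=4\,\tnorm{v}^2 \; .
\]
\end{proof}

If $\tnorm{\opt}^2$ exceeds $\tnorm{x+v}^2$ by at most $\tau$, the same proof
gives the bound $(4\,\tnorm{v}^2+\tau)^{1/2}$. Thus the semidefinite programs
need only be solved approximately.

\section{Super-resolution of clustered signed spikes}
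\label{sec:super}

We state the main theorem in~\S\ref{sec:statement}, prove it
in~\S\ref{sec:proof}, and show in~\S\ref{sec:optimal} that it is sharp.

\subsection{Setting and statement}
\label{sec:statement}

We work on the torus $\TT^D=(\RR/\ZZ)^D$, with the distance induced by the sup
norm $|\cdot|_\infty$. We put $E_\omega(t)=\exp(2\pi\mathrm{i}\,\omega\cdot t)$
for $\omega\in\ZZ^D$. The Fourier coefficients of a complex measure $\mu$ are
$\hat\mu_\omega=\int E_\omega\,d\mu$. For an integer $p\geq0$, a finite set
$B\subset\ZZ^D$ and a sequence $x$, we write
\begin{equation}
\Omega_p=\{-p,\ldots,p\}^D \; , \quad
\norm{x}_B=\Big(\sum_{\omega\in B}|x_\omega|^2\Big)^{1/2} \; , \quad
\rms_p(x)=\frac{\norm{x}_{\Omega_p}}{|\Omega_p|^{1/2}} \; .
\end{equation}
The following notion is the Rayleigh regularity of \cite{MC}.

\begin{definition}
A subset of $\TT^D$ is \emph{$\Delta$-separated} if any two of its points are at
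distance at least $\Delta$. A complex measure is \emph{$(r,\Delta)$-regular} if
it is supported on a union of $r$ sets, each of which is $\Delta$-separated.
\end{definition}

Nothing is asked of two points in different sets. In particular, any measure
with at most $r$ spikes is $(r,\Delta)$-regular for every $\Delta$.

The data are the coefficients on $\Omega_{2m}$, so the cutoff is $f=2m$.
We want the coefficients on $\Omega_n$, with $n\geq2m$. For
$x\in\XX=\CC^{\Omega_{n+2m}}$ and $a\in\Omega_n$, consider the Hankel matrix
\begin{equation}
H_a(x)=\big(x_{a+\alpha+\beta}\big)_{\alpha,\beta\in\Omega_m} \; .
\end{equation}
Given integers $r,L\geq1$, we use the domination norm associated with
\begin{equation}
Y=H_0 \; , \quad Z_a=w_aH_a \; , \quad \text{where } \;
w_a=L^{-r}F(a)^{1-r} \; \text{ and } \; F(a)=1+\frac{|a|_\infty}{m} \; .
\label{eq:hankel_norm}
\end{equation}
The matrix $Y(x)$ depends only on the restriction of $x$ to $\Omega_{2m}$.
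The semidefinite program has a number of variables and constraints polynomial in
$|\Omega_n|$.

\begin{theorem}
\label{th:main}
Let $D\geq1$ and $0<\eps\leq1$. Put $\kappa_1=1$, and $\kappa_D=6\sqrt D$ for
$D\geq2$. There exist an integer $L$ and a constant $C$, depending only on
$\eps$ and $D$, with the following property.

Let $r\geq1$, $m\geq20r/\eps$ and $n\geq2m$ be integers, and let
$\tnorm{\cdot}$ be the norm given by \eqref{eq:hankel_norm}. Let $\mu$ be any
$(r,\Delta)$-regular measure, with
\begin{equation}
\Delta=(1+\eps)\,\kappa_D\,\frac{r}{2m} \; ,
\label{eq:Delta}
\end{equation}
and let $y\in\CC^{\Omega_{2m}}$ be arbitrary. Then every solution $\opt$ of
\begin{equation}
\min\big\{\,\tnorm{x} \;\big|\; x\in\CC^{\Omega_{n+2m}} ,\;
x=y \text{ on } \Omega_{2m}\big\}
\label{eq:program}
\end{equation}
satisfies, for all integers $p$ with $2m\leq p\leq n$,
\begin{equation}
\rms_p(\opt-\hat\mu)\leq
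C^r\Big(\frac{p}{2m}\Big)^{2r-1}\rms_{2m}(y-\hat\mu) \; .
\label{eq:main}
\end{equation}
\end{theorem}

The output is the image of $\mu$ at resolution $1/p$, not a list of spikes.
The bound does not depend on the total number of spikes which, for fixed $r$,
may be proportional to the number of data. Taking $r=k$ and $\eps=1$, it applies
to all measures with at most $k$ spikes as soon as $m\geq20k$.

Suppose, as in \cite{Donoho,DN,MC}, that $\mu$ lies on a grid, here of step
$1/(2n+1)$. By Parseval's identity, the left-hand side of \eqref{eq:main} for
$p=n$ is then the Euclidean error on the vector of amplitudes, estimated by
inverse discrete Fourier transform of $\opt$ on $\Omega_n$.

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Let $\PP_j$ be the space of trigonometric polynomials
$q=\sum_{\beta\in\Omega_j}q_\beta E_\beta$. We identify $q$ with its vector of
coefficients, and $\norm{q}_\infty$ is the maximum of $|q|$ on $\TT^D$.
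Polynomials act on sequences by
$(q\star x)_\alpha=\sum_\beta q_\beta x_{\alpha+\beta}$. We have
$q\star\hat\mu=\widehat{q\mu}$ and, for $q\in\PP_m$, the vector $H_a(x)q$ is the
restriction of $q\star x$ to $a+\Omega_m$.

We fix the following parameters:
\begin{equation}
\eta=\frac{\eps}{10} \; , \quad h=\lfloor\eta m\rfloor \; , \quad
\Lambda=10\,\eta^{-5/2} \; , \quad K=\frac{12\Lambda}{\eta} \; , \quad
L=\big\lceil 2K(3/\eta)^{D/2}\big\rceil \; .
\label{eq:parameters}
\end{equation}
As $\eta m\geq2r$, we have $\eta m/2\leq h\leq m/2$. By Parseval's identity,
\begin{equation}
\norm{u\star x}_{\Omega_h}\leq\norm{u}_\infty\norm{x}_{\Omega_m} \; ,
\quad \forall u\in\PP_{m-h} \; .
\label{eq:parseval}
\end{equation}
For $p\geq m$, we have $\lceil(2p+1)/(2h+1)\rceil\leq p/h+1\leq3p/(\eta m)$.
Hence
\begin{equation}
\Omega_p \text{ is covered by at most } \big(3p/(\eta m)\big)^D
\text{ blocks } s+\Omega_h \text{ with } s\in\Omega_p \; .
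\label{eq:cover}
\end{equation}

Let $T$ be a union of $r$ sets, each $\Delta$-separated, that carries $\mu$.
The regularity of $T$ enters only through Lemma~\ref{le:division} in the
Appendix. For every $s\in\ZZ^D$, that lemma gives a finite decomposition
\begin{equation}
E_s=u+\sum_jE_{a_j}q_j \; , \quad
\norm{u}_\infty\leq K^rF(s)^{r-1} \; , \quad
\sum_j\norm{q_j}_\infty\leq K^rF(s)^r \; ,
\label{eq:division}
\end{equation}
where $u,q_j\in\PP_{m-h}$, each $q_j$ vanishes on $T$, and
$|a_j|_\infty\leq|s|_\infty$. We use it twice, and the exponent $2r-1$ arises as
$(r-1)+r$.
\medskip

\begin{proof}
Let $x\in\XX$ be the restriction of $\hat\mu$. Let $v$ be equal to $y-\hat\mu$
on $\Omega_{2m}$ and to zero elsewhere. Put $\xi=\opt-x$, so that $\xi=v$ on
$\Omega_{2m}$.
\medskip

\noindent$\bullet$ We show that $x$ satisfies \eqref{eq:margin}.
Let $\nu$ be any measure carried by $T$. In \eqref{eq:division} we have $E_s=u$
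on $T$, hence $\hat\nu_{s+\alpha}=(u\star\hat\nu)_\alpha$. By
\eqref{eq:parseval},
\[
\norm{\hat\nu}_{s+\Omega_h}\leq K^rF(s)^{r-1}\norm{\hat\nu}_{\Omega_m} \; .
\]
By \eqref{eq:cover}, the set $a+\Omega_m$ is covered by at most $(3/\eta)^D$
blocks $s+\Omega_h$ with $s\in a+\Omega_m$, hence with $F(s)\leq2F(a)$.
Therefore
\[
\norm{\hat\nu}_{a+\Omega_m}
\leq(3/\eta)^{D/2}K^r2^{r-1}F(a)^{r-1}\norm{\hat\nu}_{\Omega_m}
\leq\frac{1}{2w_a}\norm{\hat\nu}_{\Omega_m} \; .
\]
For $\nu=q\mu$ with $q\in\PP_m$, this is \eqref{eq:margin}.
\medskip

\noindent$\bullet$ We apply Proposition~\ref{pr:stable}.
Let $G$ be the Gram matrix of the mapping
$q\in\PP_m\mapsto q\star v\in\ell_2(\ZZ^D)$. As $w_a\leq1$, the matrix $G$ is
feasible in \eqref{eq:norm} for $v$, so that
$\tnorm{v}^2\leq\tr G=|\Omega_m|\,\norm{v}^2$. The point $x+v$ is feasible in
\eqref{eq:program}, hence $Y(\opt)=Y(x+v)$ and $\tnorm{\opt}\leq\tnorm{x+v}$.
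With $\Pi$ the projector onto $\ker H_0(x)$, we obtain
\begin{equation}
\fro{H_a(\xi)\Pi}\leq 2\,w_a^{-1}|\Omega_m|^{1/2}\norm{v} \; ,
\quad\forall a\in\Omega_n \; .
\label{eq:frobenius}
\end{equation}

\noindent$\bullet$ We show that, if $q\in\PP_{m-h}$ vanishes on $T$, then
\begin{equation}
\norm{q\star\xi}_{a+\Omega_h}\leq
2\,(2/\eta)^{D/2}\,w_a^{-1}\norm{q}_\infty\norm{v} \; ,
\quad\forall a\in\Omega_n \; .
\label{eq:filter}
\end{equation}
Let $Q$ be the matrix whose columns are the polynomials $E_cq\in\PP_m$, for
$c\in\Omega_h$. These vanish on $T$, hence $Q=\Pi Q$. As $Q$ represents the
multiplication by $q$ on $\PP_h$, its operator norm is at most
$\norm{q}_\infty$. The column of index $c$ of $H_a(\xi)Q$ is the restriction of
$q\star\xi$ to $a+c+\Omega_m$, a set that contains $a+\Omega_h$ since $2h\leq m$.
Thus
\[
|\Omega_h|^{1/2}\norm{q\star\xi}_{a+\Omega_h}
\leq\fro{H_a(\xi)Q}\leq\norm{q}_\infty\fro{H_a(\xi)\Pi} \; .
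\]
Then \eqref{eq:filter} follows from \eqref{eq:frobenius} and from
$|\Omega_m|/|\Omega_h|\leq(m/h)^D\leq(2/\eta)^D$.
\medskip

\noindent$\bullet$ We show \eqref{eq:main}. Let $s\in\Omega_p$. By
\eqref{eq:division}, we have
$\xi_{s+\alpha}=(u\star\xi)_\alpha+\sum_j(q_j\star\xi)_{a_j+\alpha}$ for all
$\alpha\in\Omega_h$, where $a_j\in\Omega_n$ and $w_{a_j}\geq w_s$. Hence
\begin{align*}
\norm{\xi}_{s+\Omega_h}
&\leq\norm{u}_\infty\norm{\xi}_{\Omega_m}
+\sum_j\norm{q_j\star\xi}_{a_j+\Omega_h}
\tag{by \eqref{eq:parseval}}\\
&\leq\Big(K^rF(s)^{r-1}+2\,(2/\eta)^{D/2}\,w_s^{-1}K^rF(s)^r\Big)\norm{v}
\tag{by \eqref{eq:division} and \eqref{eq:filter}}\\
&\leq3\,(2/\eta)^{D/2}(KL)^r\Big(\frac{3p}{2m}\Big)^{2r-1}\norm{v} \; .
\tag{as $F(s)\leq1+p/m\leq3p/(2m)$}
\end{align*}
We sum the squares over the blocks of \eqref{eq:cover}, and use
$|\Omega_p|\geq(2p)^D$ and $\norm{v}^2\leq(5m)^D\rms_{2m}(v)^2$. This gives
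\[
\rms_p(\xi)\leq3\,(15/\eta^2)^{D/2}(KL)^r
\Big(\frac{3p}{2m}\Big)^{2r-1}\rms_{2m}(v) \; ,
\]
which implies \eqref{eq:main} with $C=9KL\,(15/\eta^2)^{D/2}$.
\end{proof}

\subsection{Optimality}
\label{sec:optimal}

The two obstructions below are classical in substance (see \cite{Donoho,DN}).
We prove them in our normalization. They hold for every estimator, convex or
not, and even for positive measures.

\begin{proposition}
\label{pr:lower}
Let $r,m\geq1$ and $p\geq2m$. Let $\Psi:\CC^{\Omega_{2m}}\to\CC^{\Omega_p}$ be
any mapping. Suppose that
$\rms_p(\Psi(y)-\hat\mu)\leq\Gamma\rms_{2m}(y-\hat\mu)$, with
$\Gamma<+\infty$, for all $y$ and all $\mu$ in a class $\mathcal M$.
\begin{enumerate}
\item If $\mathcal M$ contains the positive measures with at most $r$ spikes,
then $\Gamma\geq\frac12\big(\frac{p}{5m}\big)^{2r-1}$.
\item If $D=1$ and $p\geq2m+r$, then $\mathcal M$ cannot contain all the
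positive $\big(r,\frac{r}{2m+r}\big)$-regular measures.
\end{enumerate}
\end{proposition}

For $m\geq20r/\eps$, we have $r/(2m+r)\geq(1-\eps)r/(2m)$. So, in dimension one,
the factor $1+\eps$ in \eqref{eq:Delta} cannot be replaced by $1-\eps$.
\medskip

\begin{proof}
Let $\mu,\mu'\in\mathcal M$, and take $y=\hat\mu$ on $\Omega_{2m}$. Then
$\Psi(y)=\hat\mu$ on $\Omega_p$, so that $\nu=\mu-\mu'$ satisfies
$\rms_p(\hat\nu)\leq\Gamma\rms_{2m}(\hat\nu)$.
\medskip

\noindent$\bullet$ Let $\nu$ have mass $(-1)^j\binom{2r-1}{j}$ at the point
$(j/(2p),0,\ldots,0)$, for $0\leq j<2r$. It is a difference of two positive
measures with at most $r$ spikes, and
$|\hat\nu_\omega|=|2\sin(\pi\omega_1/(2p))|^{2r-1}$. This is at most
$(2\pi m/p)^{2r-1}$ on $\Omega_{2m}$. It is at least $(\sqrt2)^{2r-1}$ when
$p/2\leq|\omega_1|\leq p$, that is, on at least half of $\Omega_p$. The first
claim follows, as $\sqrt2\,\pi<5$.
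\medskip

\noindent$\bullet$ Let $k$ be the multiple of $r$ such that $2m<k\leq2m+r$. The
uniform probabilities on the points $j/k$ and on the points $(j+\frac12)/k$ are
both $(r,r/k)$-regular. Their coefficients agree for $|\omega|<k$ and differ at
$\omega=k\leq p$. So they cannot both be in $\mathcal M$.
\end{proof}

\section{Exact recovery from the least number of measurements}
\label{sec:exact}

In this Section, there is no noise. We treat sums of exponentials
in~\S\ref{sec:prony} and matrices in~\S\ref{sec:rank}. The weights have
polynomial bit size but are very small, and we make no claim of good numerical
conditioning.

\subsection{Sums of exponentials and the $\ell_0$ pseudonorm}
\label{sec:prony}

Let $k\geq1$ and $n\geq2k$. For $x=(x_0,\ldots,x_{n-1})\in\CC^n$, we use the
domination norm given by
\begin{equation}
Y(x)=(x_{\alpha+\beta})_{0\leq\alpha<k,\;0\leq\beta\leq k} \; , \quad
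Z(x)=(2n)^{-k}(x_{\alpha+\beta})_{0\leq\alpha<n-k,\;0\leq\beta\leq k} \; .
\label{eq:prony_norm}
\end{equation}

\begin{theorem}
\label{th:prony}
Let $x_\omega=\sum_{j=1}^kc_jz_j^\omega$, with any $c_j\in\CC$ and any $z_j$ in
the closed unit disk. Then $x$ is the unique minimizer of the norm
\eqref{eq:prony_norm} among the vectors of $\CC^n$ that have the same first $2k$
entries.
\end{theorem}

The first $2k-1$ entries do not determine $x$. Indeed, the sum of $z^{\omega+1}$
over the roots of $z^{2k}=1$ vanishes for $0\leq\omega<2k-1$, but not for
$\omega=2k-1$.
\medskip

\begin{proof}
As zero amplitudes are allowed, we may suppose the $z_j$ distinct. For
$q\in\CC^{k+1}$, seen as a polynomial, put
$v_\alpha=\sum_\beta q_\beta x_{\alpha+\beta}=\sum_jc_jq(z_j)z_j^\alpha$.

Newton's interpolation polynomial of $z^\alpha$ at $z_1,\ldots,z_k$ is
$\sum_{i<k}\gamma_i\prod_{j\leq i}(z-z_j)$, where $\gamma_i$ is the sum of the
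$\binom{\alpha}{i}$ monomials of degree $\alpha-i$ in $z_1,\ldots,z_{i+1}$. The
moduli of its coefficients add up to at most
$\sum_{i<k}\binom{\alpha}{i}2^i\leq(2\alpha+1)^{k-1}$. Hence
$|v_\alpha|\leq(2n)^{k-1}\max_{i<k}|v_i|$ for $\alpha<n-k$, which gives
$\norm{Z(x)q}\leq\norm{Y(x)q}$. So $x$ is in the contact set.

By Proposition~\ref{pr:contact}, $x$ is a minimizer, and any minimizer $x'$
satisfies $\ker Y(x)\subset\ker Z(x')$. The monic polynomial $\prod_j(z-z_j)$
belongs to $\ker Y(x)$. Thus $x'$ and $x$ obey the same recurrence of order $k$,
with the same initial values, and $x'=x$.
\end{proof}

We deduce the announced counterpart of \eqref{eq:CDL}, in which the minorant
depends on $2k$ Fourier coefficients only.

\begin{corollary}
Let $1\leq k\leq d$ and $n=d+k$. For $c\in\CC^d$, let $x\in\CC^n$ be given by
$x_\omega=\sum_{j=1}^dc_j\exp(2\pi\mathrm{i}j\omega/d)$. Then, for the norm
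\eqref{eq:prony_norm},
\begin{equation}
\ell_0(c)\leq k \iff \tnorm{x}=\fro{Y(x)} \; .
\end{equation}
\end{corollary}

\begin{proof}
The direct implication was shown above. Conversely, $Y(x)$ has more columns than
rows, so \eqref{eq:contact} provides $q\neq0$ with $Z(x)q=0$. This says that the
vector with entries $c_j\,q(\exp(2\pi\mathrm{i}j/d))$ has zero discrete Fourier
transform. Since $q$ has at most $k$ roots, $\ell_0(c)\leq k$.
\end{proof}

\subsection{The rank function}
\label{sec:rank}

Let $1\leq k\leq d/2$. Rows and columns are indexed from $0$, and entries
outside a matrix are zero. The \emph{diagonal moments} of a matrix $M$ are
\begin{equation}
\varphi_{\delta,b}(M)=\sum_i i^{\,b}M_{i,i+\delta} \; ,
\quad \delta\in\ZZ \; , \; b\geq0 \qquad (\text{with } 0^0=1) \; .
\label{eq:moments}
\end{equation}
For $X\in\KK^{d\times d}$, we measure
\begin{equation}
A(X)=\big(\varphi_{\delta,b}(X)\big)_{|\delta|<d,\;0\leq b<\min(2k,\,d-|\delta|)}
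\; .
\label{eq:measurements}
\end{equation}
There are $d^2-(d-2k)^2=4k(d-k)$ measurements. They determine all the moments of
order $b<2k$, because a diagonal of length at most $2k$ is entirely determined
by them.

We see column $j$ of $X$ as the polynomial $\sum_iX_{ij}t^i$. For
$q=(q_{a,b})$, consider the differential operator
\begin{equation}
\mathcal L_q=\sum_{a=0}^{2k(d-1)}\sum_{b=0}^kq_{a,b}\,t^a
\Big(t\frac{\mathrm d}{\mathrm dt}\Big)^b \; .
\end{equation}
Applying it to each column gives a matrix $\mathcal L_qX$ with $d$ columns and
$N=2k(d-1)+d$ rows. With $R=2N^{k+1}$, we define the matrices $Y(X)$ and $Z(X)$
by their action on $q$:
\begin{equation}
Y(X)q=\big(\varphi_{\delta,c}(\mathcal L_qX)\big)_{-N<\delta<d,\;0\leq c<k}
\; , \quad Z(X)q=R^{-N^2}\operatorname{vec}(\mathcal L_qX) \; ,
\label{eq:rank_norm}
\end{equation}
where $\operatorname{vec}$ lists the entries of a matrix. The mapping $Z$ is
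injective, as $\mathcal L_q$ can be the identity. The semidefinite program for
this norm has rational coefficients and bit size polynomial in $d$.

\begin{theorem}
\label{th:rank}
Let $1\leq k\leq d/2$. For the norm \eqref{eq:rank_norm} on $\KK^{d\times d}$,
the matrix $Y(X)$ depends only on the $4k(d-k)$ measurements $A(X)$ in
\eqref{eq:measurements}, and
\begin{equation}
\rank X\leq k \iff \tnorm{X}=\fro{Y(X)} \; .
\label{eq:rank_contact}
\end{equation}
Every $X$ of rank at most $k$ is the unique minimizer of $\tnorm{\cdot}$ on
$\{X' \mid A(X')=A(X)\}$.
\end{theorem}

Over $\CC$, no decoder can use fewer linear measurements. Indeed, the matrices
of rank at most $2k$ form an algebraic cone of dimension $4k(d-k)$, which meets
every subspace of smaller codimension outside the origin.
\medskip

\begin{proof}

\noindent$\bullet$ The entry of $Y(X)$ in row $(\delta,c)$ and column $(a,b)$ is
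$\sum_i(i+a)^ci^{\,b}X_{i,i+a+\delta}$. As $b+c<2k$, it is a linear function of
$A(X)$.
\medskip

\noindent$\bullet$ Suppose that $\rank X\leq k$. Then
$\rank(\mathcal L_qX)\leq k$ for every $q$. We complete $\mathcal L_qX$ with
zero columns to size $N\times N$. Lemma~\ref{le:diagonal} then gives
$\norm{Z(X)q}\leq\norm{Y(X)q}$, so that $X$ is in the contact set.
\medskip

\noindent$\bullet$ Suppose that $X$ is in the contact set. The matrix $Y(X)$ has
$k(N+d-1)$ rows and $(k+1)(N-d+1)=k(N+d-1)+1$ columns. So \eqref{eq:contact}
provides $q\neq0$ with $\mathcal L_qX=0$. Now $\mathcal L_q$ is a nonzero linear
differential operator of order at most $k$, with polynomial coefficients. On an
interval where its leading coefficient does not vanish, its kernel has dimension
at most $k$. The columns of $X$ are polynomials in this kernel, hence
$\rank X\leq k$. This proves \eqref{eq:rank_contact}.
\medskip

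\noindent$\bullet$ Let $\rank X\leq k$. By Proposition~\ref{pr:contact} and
\eqref{eq:rank_contact}, the minimizers are the matrices $X'$ of rank at most
$k$ such that $A(X')=A(X)$. Then $X'-X$ has rank at most $2k$, and all its
moments of order less than $2k$ vanish. By Lemma~\ref{le:diagonal}, with $2k$ in
place of $k$, we get $X'=X$.
\end{proof}

\section{Conclusion}

Sparse vectors and low rank matrices form the contact set of a semidefinite
representable norm with a Euclidean seminorm that depends only on a few
structured measurements. This moves the hidden convexity of \cite{CDL} to where
it can be used for recovery. For super-resolution of regular measures, it shows
that neither signed amplitudes nor the restriction to convex programming worsens
the optimal noise amplification by more than a factor $C^r$.

Three questions remain. Our norm uses the cluster size $r$, and we do not know
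whether one norm can be optimal for all $r$ at once. For $D\geq2$, we do not
claim that the constant $\kappa_D$ is sharp. Finally, the construction relies on
a product structure in the measurements, and it gives nothing for unstructured
ones such as Gaussian matrices.

\appendix

\section{Appendix}
\label{sec:appendix}

In \S\ref{sec:interpolation} and \S\ref{sec:division}, we keep the assumptions
of Theorem~\ref{th:main} and the parameters \eqref{eq:Delta} and
\eqref{eq:parameters}. We also put
\begin{equation}
M=m/r \; , \quad g=\lfloor\eta M\rfloor \; , \quad
b=\lfloor(1-2\eta)M\rfloor \; .
\end{equation}
As $\eta M\geq2$, we have $g\geq\eta M/2$. Moreover,
$r(b+g)\leq(1-\eta)m\leq m-h$.

\subsection{Bounded interpolation on a separated set}
\label{sec:interpolation}

The next lemma is a standard type of statement, which we prove to fix the
constants. We use the following discrete Ingham inequality, a consequence of
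\cite[Theorem~1]{MV} (see also \cite{Moitra}). If $T\subset\TT$ is
$\Delta$-separated then, for all integers $j\geq0$ and all $(c_t)\in\CC^T$,
\begin{equation}
\sum_{|\omega|\leq j}\Big|\sum_{t\in T}c_tE_\omega(t)\Big|^2
\geq\Big(2j-\frac1\Delta\Big)\sum_{t\in T}|c_t|^2 \; .
\label{eq:ingham}
\end{equation}

\begin{lemma}
\label{le:interpolation}
Let $T\subset\TT^D$ be $\Delta$-separated, and let $(v_t)_{t\in T}$ be complex
numbers of modulus at most~$1$. There exists $u\in\PP_b$ such that $u(t)=v_t$
for $t\in T$ and $\norm{u}_\infty\leq\Lambda$.
\end{lemma}

\begin{proof}
For an integer $c\geq0$, consider the Fej\'er kernel
\[
\Phi_c(t)=\prod_{i=1}^D
\Big(\frac{\sin(\pi(c+1)t_i)}{(c+1)\sin(\pi t_i)}\Big)^2\in\PP_c \; ,
\quad \Phi_c(0)=1 \; .
\]
For $|t_i|\leq1/2$, the $i$-th factor is at most
$\min\{1,(2(c+1)t_i)^{-2}\}$. Fix $t'\in\TT^D$, and lift the points $t'-t$, for
$t\in T$, to $[-\frac12,\frac12)^D$. Each cube
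$\Delta j+[-\frac\Delta2,\frac\Delta2)^D$, with $j\in\ZZ^D$, contains at most
one of them. At that point, the $i$-th factor is at most
$((c+1)\Delta(2|j_i|-1))^{-2}$ if $j_i\neq0$. Summing over $j$, we get
\begin{equation}
\sum_{t\in T}\Phi_c(t'-t)\leq
\Big(1+\frac{\pi^2}{4(c+1)^2\Delta^2}\Big)^D \; , \quad\forall t'\in\TT^D \; .
\label{eq:fejer}
\end{equation}

\noindent$\bullet$ Suppose that $D\geq2$. Then
$(b+1)\Delta\geq(1-2\eta)(1+\eps)\,3\sqrt D\geq3\sqrt D$. For $c=b$, the
right-hand side of \eqref{eq:fejer} is thus at most $\exp(\pi^2/36)<3/2$. So the
matrix $(\Phi_b(t'-t))_{t',t\in T}$ is within $1/2$ of the identity, as an
operator on $\ell_\infty(T)$. Hence there is an interpolant
$u=\sum_t\gamma_t\Phi_b(\cdot-t)$ with all $|\gamma_t|\leq2$, and
$\norm{u}_\infty\leq3\leq\Lambda$.
\medskip

\noindent$\bullet$ Suppose that $D=1$, and put $j=b-g\geq(1-\frac72\eta)M$. As
$1/\Delta=2M/(1+\eps)\leq2M(1-5\eta)$, we have $2j-1/\Delta\geq3\eta M$. By
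\eqref{eq:ingham} and duality, there is for each $t\in T$ a polynomial
$\psi_t\in\PP_j$, equal to $1$ at $t$ and to $0$ on the rest of $T$, whose
coefficient vector has Euclidean norm at most $(3\eta M)^{-1/2}$. Since
$2j+1\leq3M$, we get $\norm{\psi_t}_\infty\leq\eta^{-1/2}$. The polynomial
$u=\sum_tv_t\psi_t\,\Phi_g(\cdot-t)\in\PP_b$ interpolates the $v_t$. As
$(g+1)\Delta\geq\eta/2$, Inequality~\eqref{eq:fejer} gives
$\norm{u}_\infty\leq\eta^{-1/2}(1+\pi^2/\eta^2)\leq\Lambda$.
\end{proof}

\subsection{Division by the polynomials that vanish on the support}
\label{sec:division}

\begin{lemma}
\label{le:division}
Let $T=T_1\cup\cdots\cup T_r$, where each $T_l$ is $\Delta$-separated, and let
$s\in\ZZ^D$. There exist $u\in\PP_{m-h}$, finitely many $q_j\in\PP_{m-h}$
vanishing on $T$, and $a_j\in\ZZ^D$ with $|a_j|_\infty\leq|s|_\infty$, such that
\eqref{eq:division} holds.
\end{lemma}

\begin{proof}
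Let $J=\lceil|s|_\infty/g\rceil$. Choose a path $0=s_0,s_1,\ldots,s_J=s$ in
$\ZZ^D$ such that $|s_{i+1}-s_i|_\infty\leq g$ and
$|s_i|_\infty\leq|s|_\infty$.
\medskip

\noindent$\bullet$ We divide with respect to one set $T_l$. For
$0\leq i<j\leq J$, Lemma~\ref{le:interpolation} gives $u^l_{i,j}\in\PP_b$, equal
to $E_{s_j-s_i}$ on $T_l$, with $\norm{u^l_{i,j}}_\infty\leq\Lambda$. We put
$u^l_{j,j}=1$ and
\[
q^l_{i,j}=E_{s_{i+1}-s_i}\,u^l_{i+1,j}-u^l_{i,j} \; , \quad 0\leq i<j\leq J \; .
\]
Then $q^l_{i,j}\in\PP_{b+g}$ vanishes on $T_l$, and
$\norm{q^l_{i,j}}_\infty\leq2\Lambda$. By telescoping,
\begin{equation}
E_{s_j}=u^l_{0,j}+\sum_{i=0}^{j-1}E_{s_i}\,q^l_{i,j} \; ,
\quad 0\leq j\leq J \; .
\label{eq:telescope}
\end{equation}

\noindent$\bullet$ We iterate. Apply \eqref{eq:telescope} with $l=1$ to
$E_{s_J}$, then with $l=2$ to each exponential $E_{s_i}$ so produced, and so on.
After $r$ rounds,
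\begin{align*}
E_s={}&\sum_{l=1}^r\;\sum_{J=j_0>\cdots>j_{l-1}\geq0}
q^1_{j_1,j_0}\cdots q^{l-1}_{j_{l-1},j_{l-2}}\,u^l_{0,j_{l-1}}\\
&+\sum_{J=j_0>\cdots>j_r\geq0}
E_{s_{j_r}}\,q^1_{j_1,j_0}\cdots q^r_{j_r,j_{r-1}} \; .
\end{align*}
We take for $u$ the double sum on the first line. We take for the $q_j$ the
$\binom Jr$ products on the second line, which vanish on $T$, and for the $a_j$
the corresponding points $s_{j_r}$. All these polynomials belong to
$\PP_{r(b+g)}\subset\PP_{m-h}$.
\medskip

\noindent$\bullet$ We bound the norms. As $g\geq\eta m/(2r)$, we have
\[
J\leq J+r-1\leq r+\frac{2r|s|_\infty}{\eta m}\leq\frac{2r}{\eta}F(s) \; .
\]
We use $r^{r-1}/(r-1)!=r^r/r!\leq3^r$ and $K=12\Lambda/\eta$ to conclude that
\begin{align*}
\norm{u}_\infty
&\leq(2\Lambda)^r\sum_{i=0}^{r-1}\binom Ji
\leq(2\Lambda)^r\binom{J+r-1}{r-1}
\leq(2\Lambda)^r\frac{(J+r-1)^{r-1}}{(r-1)!}\leq K^rF(s)^{r-1} \; ,\\
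\sum_j\norm{q_j}_\infty
&\leq(2\Lambda)^r\binom Jr\leq(2\Lambda)^r\frac{J^r}{r!}\leq K^rF(s)^r \; .
\end{align*}
\end{proof}

\subsection{Diagonal moments of low rank matrices}

A matrix of rank at most $k$ is zero if its moments \eqref{eq:moments} of order
less than $k$ vanish, by the argument of \cite{Roth,FS}. Here is a quantitative
version.

\begin{lemma}
\label{le:diagonal}
Let $N\geq2$, $k\geq1$ and $R=2N^{k+1}$. Every $M\in\KK^{N\times N}$ of rank at
most $k$ satisfies
\begin{equation}
\fro{M}\leq R^{N^2}\max_{\delta\in\ZZ,\;0\leq b<k}|\varphi_{\delta,b}(M)| \; .
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau_\delta=\max_i|M_{i,i+\delta}|$. Choose $\delta$, with $|\delta|<N$,
that maximizes $\tau_\delta R^{\delta^2}$, and write $\tau=\tau_\delta$. Then
$\fro{M}\leq NR^{(N-1)^2}\tau$.

The matrix $M'_{ij}=R^{2\delta(j-i-\delta)}M_{ij}$ is obtained by scaling rows
and columns, so it has rank at most $k$. Its diagonal of index $\delta$ is that
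of $M$. On a diagonal $\delta'\neq\delta$, its entries have modulus at most
\[
\tau R^{\delta^2-\delta'^2+2\delta(\delta'-\delta)}
=\tau R^{-(\delta-\delta')^2}\leq\tau/R \; .
\]
Hence the matrix that keeps only the diagonal $\delta$ is within $N\tau/R$ of
$M'$ in operator norm. Its nonzero singular values are the moduli of its nonzero
entries. By Weyl's inequality, all these entries except the $k$ largest have
modulus at most $N\tau/R$.

Let $i_1,\ldots,i_{k'}$ be the rows of the $k'=\min(k,N-|\delta|)$ largest
entries of this diagonal, with $|M_{i_1,i_1+\delta}|=\tau$. Let
$\pi(i)=\prod_{l=2}^{k'}(i-i_l)$. We have $|\pi(i_1)|\geq1$, and
$|\pi(i)|\leq N^{k-1}$ for $0\leq i<N$. The degree of $\pi$ is less than $k$, and
the moduli of its coefficients add up to at most $N^{k-1}$. Therefore
\[
N^{k-1}\max_{b<k}|\varphi_{\delta,b}(M)|
\geq\Big|\sum_i\pi(i)M_{i,i+\delta}\Big|
\geq\tau-\frac{N^{k+1}\tau}{R}=\frac\tau2 \; .
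\]
The lemma follows, since $2N^kR^{(N-1)^2}\leq R^{N^2}$.
\end{proof}

\end{document}
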